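# How Many Models Does Byzantine-Robust Federated Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust federated learning methods usually evaluate every client's gradient at one model and then filter the replies. We determine the limits of this design for $N$ clients whose losses are strongly convex with condition number $\kappa$ and share a minimizer, when a fraction $\beta<1/2$ of them is malicious. With exact gradients, the number of distinct models at which gradients must be evaluated is
$$\min\{N,\ e^{\Theta(\beta\sqrt\kappa)}\},$$
up to factors polynomial in $\kappa$ and logarithmic in the accuracy. The lower bound covers all deterministic protocols, and all randomized protocols under adaptive corruption. It implies that, in a large network with $\beta$ a logarithmic factor above $\kappa^{-1/2}$, a client running Federated-Clustering can do no better than it would alone, whichever clustering rule it uses. Conversely, a simple method attains the optimal stochastic rate with a shared model for $\beta\lesssim\kappa^{-1/2}$, and with personal models for $\beta\le1/5$.

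## 1 Introduction

Consider $N$ clients with losses $f_1,\dots,f_N$ that form a single cluster, meaning that they have the same minimizer $x^*$. Some of the clients are malicious. The usual defense iterates
$$x_{t+1}=x_t-\eta\,\mathrm{Agg}\big(g_1(x_t),\dots,g_N(x_t)\big),\tag{1}$$
where $g_j$ is the reply of client $j$ and $\mathrm{Agg}$ is a robust substitute for the mean. In the Federated-Clustering algorithm of Werner et al. [1], each client runs its own copy of (1), with a clustering rule centered at its own gradient.

Honest gradients can differ greatly away from $x^*$, and malicious replies can hide among them. We ask how large a malicious fraction can be tolerated by *any* method that compares gradients at a shared model. We answer this by counting the distinct models that a protocol has to query. The count changes from polynomial to exponential near $\beta=\kappa^{-1/2}$, and it keeps growing until there is roughly one model per client.

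### 1.1 Related Work

**Personalization via Clustering.** Our starting point is [1]. **Similarities:** We work in the setting of their Lemma 1, where they verify their similarity assumption with constant $A=2\kappa$. We use their noise model and also let a client trust its own data. **Differences:** 1) They allow several clusters and non-convex losses. We study one strongly convex cluster, which makes the lower bound stronger and the upper bounds narrower. 2) Their lower bound concerns one mean-estimation step, whereas ours concerns the entire training process. 3) The proof of their Theorem 3 uses $\beta\lesssim A^{-4}$, which is of order $\kappa^{-4}$ here. We show that for shared-model methods this exponent can be improved to $1/2$, and no further.

**Robustness.** Aggregation rules for (1) go back to [2]. For heterogeneous clients with a shared minimizer, the guarantees in [3, 4, 5] tolerate $\beta$ of order $1/\kappa$. Acceleration under the heterogeneity assumption of [4] is studied in [6]. The impossibility theorem of [4] uses clients with different minimizers, and the lower bounds of [7, 8] concern methods built on a robust aggregator. Even for identical clients, accuracy $\varepsilon$ requires on the order of $\beta\sigma^2/(\mu\varepsilon)^2$ samples per client [9]. With exact gradients, tolerance of order $\kappa^{-1/2}$ follows easily by averaging normalized replies. Our results describe what happens beyond that point, and reach it at the optimal stochastic rate.

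**Multitask Learning.** Client-specific models are used for robustness in [10, 11, 12]. These works show that such models can help. We know of no earlier proof that many distinct models are necessary when all honest clients want the same one.

**Techniques.** Our hard instance builds on the product distribution for set disjointness [13], and on the idea of hiding a vertex of a convex body from an oracle, as in [14]. The matching algorithm adapts the discrepancy and density-increment method for finding constant submatrices of low-rank matrices [15, 16, 17]. It also uses the link between margin and discrepancy [18] and the cloning of online learners [19]. Our stochastic algorithm combines cumulative tests in the style of [20] with multitask online learning [21].

### 1.2 Our Contributions

- We prove a lower bound of order $\kappa^{-1}\min\{N,e^{c\beta\sqrt\kappa}\}$ on the number of models (Theorem 1). It places no restriction on aggregation, memory or computation, and it allows a trusted client.
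- We give a deterministic protocol with the same exponent $\beta\sqrt\kappa$, for every $\beta<1/2$ and in every dimension (Theorem 2).
- We give an efficient algorithm with the optimal noise term (Theorem 3). Together with Theorem 1, it separates personal from shared models by a factor of order $1/\beta$ in samples, or nearly $N$ in rounds.

## 2 Shared-Model Methods for Robust Federated Learning

**Notation.** We write $[N]=\{1,\dots,N\}$, and $\lesssim$ hides absolute constants. The losses $f_j:\mathbb R^d\to\mathbb R$ satisfy the following.

- **Assumption 1** (Shared Optimum): Every $f_j$ is minimized at $x^*$, and $\|x^*\|\le R$.
- **Assumption 2** (Conditioning): Every $f_j$ is $L$-smooth and $\mu$-strongly convex. We set $\kappa=L/\mu$.
- **Assumption 3** (Bounded Variance): A call to client $j$'s oracle at $x$ uses fresh randomness and returns an unbiased estimate of $\nabla f_j(x)$ with mean squared error at most $\sigma^2$.

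Strong convexity and co-coercivity give
$$\langle\nabla f_j(x),x-x^*\rangle\ \ge\ \max\Big\{\mu\|x-x^*\|^2,\ \tfrac1L\|\nabla f_j(x)\|^2\Big\}\ \ge\ \kappa^{-1/2}\|\nabla f_j(x)\|\,\|x-x^*\|.\tag{2}$$

**Protocols.** A protocol knows $N,\beta,L,\mu,\sigma,R$. It adaptively asks clients for gradients at points of its choice and outputs $\hat x$. A *model* is a point at which at least one client in $[N]$ is queried. Repeated queries at the same point count as one model. A *shared-model* protocol sends each model to all clients.

The protocol may also make $m\ge0$ oracle calls, at arbitrary points, to an additional *trusted* client $0$. This client satisfies Assumptions 1–3 and cannot be corrupted. Budgets on models and calls are hard caps.

**Threat model.** The adversary corrupts at most $\beta N$ clients in $[N]$ and chooses their replies. It sees all queries and samples, including those of the current round. A *static* adversary fixes the corrupted set in advance, while an *adaptive* one may enlarge it at any time. A client is *honest* if it is never corrupted.

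### 2.1 A Failure Mode of Every Method with Few Models

Our example encodes random words of length $k\approx\beta\sqrt\kappa$, over an alphabet of size $q\approx\sqrt\kappa$, as unit vectors $a_1,\dots,a_M$. Two words are orthogonal unless they agree in some position, which happens with probability $O(\beta)$. One word is the hidden optimum.

Let $C$ be the convex hull of all averages of $16q$ words. A client of type $j$ appears to have the *decoy* loss
$$\tilde f_j(x)=\tfrac12\|x\|^2+h_j(x),\qquad h_j(x)=40q^2\big(\langle a_j,x\rangle^2+\operatorname{dist}(x,C)^2\big).\tag{3}$$
The minimizer of a decoy can be moved to any word orthogonal to $a_j$. To notice the change, a protocol must essentially guess that word or find a point where $h_j$ is small. However, no point makes $16q$ of the functions $h_j$ small at once. Each model is therefore informative for only a few types, and the adversary can afford to corrupt all of them.

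**Theorem 1** (Lower bound). *Let $c=10^{-5}$, $0<\beta<1/2$ and $d\ge\kappa$. Consider a protocol that makes at most $m$ calls to the trusted client and uses at most $T$ models, where*
$$1\le T\le\frac c\kappa\min\big\{N,\ e^{c\beta\sqrt\kappa}\big\}.\tag{4}$$
*Put $r^2=\min\{R^2,\sigma^2/(8\mu^2m)\}$, with $r=R$ if $m=0$. Say that the protocol fails if $\|\hat x-x^*\|^2\ge r^2/2$. Each of the following holds on some instance satisfying Assumptions 1–3, even when the oracles of clients $1,\dots,N$ return exact gradients and loss values.*

*(a) An adaptive adversary makes the protocol fail with probability at least $3/4$.*

*(b) If the protocol is deterministic, a static adversary does the same.*

*(c) For any protocol, a static adversary causes failure with probability at least $2^{-\kappa T}$.*

*Proof.* See A.1.

**Consequence for Federated-Clustering.** In that algorithm, a client's update uses only the gradients evaluated at its own iterates. Its trajectory is thus a deterministic shared-model protocol in which it acts as the trusted client. Suppose it runs for $T$ rounds, with any batch size, and that
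$$N\ge\kappa T/c,\qquad \beta\ge\frac{\ln(\kappa T/c)}{c\sqrt\kappa}.$$
Then its worst-case squared error is $\Omega(\min\{R^2,\sigma^2/(\mu^2m)\})$, which is the statistical rate of training alone. Changing the radius, adding momentum or replacing the clustering subroutine cannot help.

This is consistent with the bound stated in [1], whose Byzantine term $\beta\sigma\Delta$ already exceeds $\sigma^2$ in this range. Theorem 1 shows that a sharper analysis could not recover a gain from collaboration.

## 3 Proposed Methods

Both methods run in epochs. An epoch starts from a ball known to contain $x^*$ and returns the center of a ball of half the radius. After translating and rescaling, we may assume that $\mu=1$, $L=\kappa$ and $\|x^*\|\le1$. The task is then to find a point within $1/2$ of $x^*$.

### 3.1 Matching the Lower Bound

Set $\gamma=\kappa^{-1/2}$, $\rho=1/(2\kappa)$ and $D=\lfloor288\beta\sqrt\kappa\rfloor+1$. Let $u_j$ be the reply of client $j$ at a model $x$, scaled to unit length, with $u_j=0$ for a zero reply. We say that $j$ *refutes* a point $z$ at $x$ if
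$$\psi_{j,x}(z):=\tfrac\gamma2\|x-z\|-\langle u_j,x-z\rangle\ \ge\ 0.$$
By (2), an honest client never refutes $x^*$ at a model $x\ne x^*$.

Algorithm 1 keeps a finite list of candidates. Each has a location $z$, a weight $w_z$, and the set of clients that have refuted it since its creation.

> **Algorithm 1: Candidate-Elimination (one epoch)**
>
> Start with one candidate at $0$, of weight $1$. Repeat the following *pass* $\lceil12000\,\kappa^{7/2}4^D\rceil$ times.
>
> 1. Let $P_0$ be the normalized weights, and let $\nu_0$ be uniform on $[N]$.
> 2. For $l=1,\dots,D$: query all clients at a minimizer of $x\mapsto\mathbb E_{z\sim P_{l-1}}\|x-z\|$ and record the refutations. Then choose probability measures $\nu_l\le2\nu_{l-1}$ and $P_l\le2P_{l-1}$ that maximize the $\nu_l\times P_l$ mass of unrefuted pairs $(j,z)$.
> 3. Replace each candidate $z$ that has at least $\frac32\beta N$ refuters by one child per refuter. The child for $j$ is $z-\frac{\gamma\rho}8n$, where $n\in\partial\psi_{j,x}(z)$ and $x$ is the model at which $j$ first refuted $z$. The children share weight $w_z/2$ equally.
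>
> **Output** the queried model whose replies have the smallest median norm.

Each query either produces many refutations or allows the unrefuted mass to be raised by about $\gamma$. That mass starts above $1-\frac32\beta$ and cannot exceed $1$. Progress therefore comes within $O(\beta/\gamma)$ reweightings, each of which costs a constant factor.

**Theorem 2** (Matching upper bound). *Let Assumptions 1–3 hold with $\sigma=0$, and let $0<\beta<1/2$ and $0<\varepsilon\le R/2$. A deterministic shared-model protocol, with no trusted client, achieves $\|\hat x-x^*\|\le\varepsilon$ against every adaptive adversary using*
$$T\ \lesssim\ \kappa^4\min\big\{N,\ e^{400\beta\sqrt\kappa}\big\}\log(R/\varepsilon)$$
*models. Against a static adversary, a randomized protocol with failure probability $p$ achieves the same bound with $\lceil\log_2(1/p)\rceil$ in place of $N$.*

*Proof.* See A.2.

Three comments follow.

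1. When $N$ is unrestricted and the accuracy $\varepsilon/R$ is fixed, polynomially many models suffice exactly when $\beta=O(\log\kappa/\sqrt\kappa)$.
2. Private randomness does help against a static adversary, because the protocol can follow a few random clients. Theorem 1(c) shows that replacing $N$ by $\log(1/p)$ is all that it gains, up to the same factors.
3. Algorithm 1 settles the number of models, but it is not computationally efficient.

### 3.2 Restoring Robustness with Personal Models

We now return to noisy gradients. Algorithm 2 queries client $j$ at a common point plus a personal offset $e_{j,t}$. It removes a client whose replies are too large, or whose regret against the best fixed point is too negative. An honest client rarely fails the second test, since by (2) its expected regret against $x^*$ is nonnegative.

Set $\theta=10^{-4}$, $T_0=\lceil16\kappa^2/\theta^2\rceil$ and $H=\theta T_0/\beta$. Let $\Pi_a$ denote projection onto the ball of radius $a$ about $0$.

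> **Algorithm 2: Regret-Filtering (one epoch)**
>
> Set $x_1=0$ and $e_{j,1}=0$, and mark all clients active. For $t=1,\dots,T_0$:
>
> 1. Each active client returns a batch gradient $g_{j,t}$ at $y_{j,t}=x_t+e_{j,t}$. Set $g_{j,t}=0$ for inactive clients. Write $W_{j,t}=\sum_{t'\le t}g_{j,t'}$.
> 2. Reset $g_{j,t}=0$ and deactivate $j$ unless
> $$\sum_{t'\le t}\|g_{j,t'}\|^2\le H^2\quad\text{and}\quad\sum_{t'\le t}\langle g_{j,t'},y_{j,t'}\rangle+\|W_{j,t}\|\ge-H.\tag{5}$$
> 3. Set $x_{t+1}=\Pi_1\big(x_t-\bar g_t/(5\beta H)\big)$, where $\bar g_t=\frac1N\sum_jg_{j,t}$.
> 4. *Personal version:* set $e_{j,t+1}=\Pi_2(e_{j,t}-g_{j,t}/H)$. *Shared version:* keep $e_{j,t+1}=0$, and deactivate $j$, without resetting $g_{j,t}$, if $\|W_{j,t}\|>H$.
>
> **Output** one of the averages $\bar y_j=\frac1{T_0}\sum_ty_{j,t}$ that lies within $1/3$ of more than half of them, or $0$ if there is none.

**Theorem 3** (Optimal noise term). *Let Assumptions 1–3 hold, with $1/N\le\beta\le1/5$ and $0<\varepsilon\le R/2$. Against every adaptive adversary, the personal version of Regret-Filtering achieves $\|\hat x-x^*\|\le\varepsilon$ with probability at least $0.9$. It needs no trusted client, takes $O(\kappa^2\log(R/\varepsilon))$ rounds, and makes*
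$$O\Big(\kappa^2\log\frac R\varepsilon+\frac{\beta\sigma^2}{\mu^2\varepsilon^2}\Big)$$
*oracle calls per client. If also $\beta\le\theta/(4\sqrt\kappa)$, the shared version has the same guarantee.*

*Proof.* See A.3.

The noise term contains no factor of $\kappa$ and matches the lower bound for identical clients [9]. In contrast, Theorem 1 shows that a protocol obeying (4) needs $m\ge\sigma^2/(16\mu^2\varepsilon^2)$ trusted samples to give the same guarantee. When noise dominates, personal models therefore save a factor of order $1/\beta$.

**Communication Overhead.** Fix $\beta\le1/5$ and $\varepsilon=R/2$, and let $\kappa$ be a sufficiently large multiple of $\log^2N$. Without a trusted client, every shared-model protocol that withstands adaptive corruption exchanges $\Omega(N^2/\log^2N)$ gradients. The personal version of Algorithm 2 exchanges $O(N\log^4N)$.

## 4 Conclusion

Comparing gradients at a shared model tolerates a malicious fraction of about $\kappa^{-1/2}$. Above that level, the number of models needed grows as $e^{\Theta(\beta\sqrt\kappa)}$ until it is nearly $N$. For deterministic protocols, or under adaptive corruption, personalization is thus necessary even when all honest clients have the same optimum. We have not optimized the constants or the polynomial factors in $\kappa$. Sharpening these, and extending the upper bounds to several clusters, remain open.

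## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Notation.** Set
$$q=\lfloor\sqrt\kappa/26\rfloor,\qquad k=\lfloor\beta q/16\rfloor,\qquad s=16q,\qquad M=\lceil16sT/\beta\rceil,\qquad\Lambda=80q^2.$$
Since $T\ge1$, condition (4) forces $\beta\sqrt\kappa\ge10^6$. Hence $q\ge\sqrt\kappa/52\ge4$ and $k\ge\beta\sqrt\kappa/1664\ge16c\beta\sqrt\kappa$. Also $M\le10^{-5}\kappa T+1$. Using (4) again,
$$s\le M,\qquad M+1\le\kappa T\le\min\{N,e^{k/16}\},\qquad1+8\Lambda\le\kappa.$$

Take $a_1,\dots,a_M\in\mathbb R^{kq}\subseteq\mathbb R^d$ from Lemma 1 below. For $I\subseteq[M]$, let $\bar a_I$ be the average of the $a_i$ with $i\in I$. Let $C=\operatorname{conv}\{\bar a_I:|I|=s\}$, let $\pi$ be the projection onto $C$, and define $h_j$ and $\tilde f_j$ by (3). We say that

- $x$ *exposes* $i$ if $\langle x-\pi(x),a_i-\pi(x)\rangle>0$;
- $x$ *probes* $j$ if $h_j(x)<5$;
- $x$ is *near* $i$ if $\|x-a_i\|^2<1/2$.

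**Proof of Theorem 1.** The claim is trivial if $r=0$. Otherwise it suffices to build an instance with $\mu=r=1$ and variance at most $8m$, and then replace each loss $f$ by $\mu r^2f(\cdot/r)$.

*The instance.* Divide the clients into $M$ types, with at most $\lceil N/M\rceil\le2N/M$ clients of each type. Call $i\in[M]$ *admissible* if $\langle a_i,a_j\rangle\neq0$ for at most $\beta M/4$ indices $j\ne i$. Since $4k/q\le\beta/4$, Lemma 1(ii) gives at least $M/2$ admissible indices. Draw $i$ uniformly among them and put $x^*=z=a_i$.

- A type $j$ with $\langle a_j,z\rangle=0$ receives the loss from Lemma 3.
- Every other type receives $\frac12\|x-z\|^2$ and is corrupted from the start.
- The trusted client has loss $\frac12\|x-z\|^2$. If $m\ge1$, its oracle returns $x-8m\xi z$, with a fresh $\xi\sim\mathrm{Bernoulli}(1/(8m))$. This is unbiased and has variance at most $8m$.

Every corrupted client of type $j$ answers according to $\tilde f_j$.

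*The decoy run.* Consider the run in which every client of type $j$ answers according to $\tilde f_j$, and the trusted client answers $x$ at each query $x$. This run depends only on the protocol's coins, so it is independent of $i$.

Let $\mathcal B$ consist of the types not orthogonal to $z$, together with the types probed by some model of this run. By Lemma 2,
$$|\mathcal B|\le\beta M/4+1+T(s-1)\le\beta M/2.$$
These types contain at most $\beta N$ clients.

Let $\mathcal E$ be the event that no model of the decoy run exposes $i$, that its output is not near $i$, and that the first $m$ variables $\xi$ all vanish. By Lemma 2, the first two conditions exclude at most $(T+1)s\le M/16$ values of $i$. Therefore
$$\mathbb P(\mathcal E)\ge1-\tfrac18-\tfrac18=\tfrac34.$$
By averaging, we may fix an admissible $i$ for which this bound holds.

Suppose that each probed type is corrupted no later than the first query that probes it. On $\mathcal E$, Lemma 3 shows by induction over the queries that all real replies equal the decoy replies. The real output is then the decoy output, so the protocol fails.

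*The three adversaries.* For (a), corrupt the probed types as each model is announced. The count above holds for any $T$ models, so the budget is always respected. For (b), the decoy run is deterministic, so $\mathcal B$ can be corrupted in advance. For (c), $\mathcal B$ takes at most $2^M$ values. Some value $\mathcal B_0$ therefore has
$$\mathbb P(\mathcal E,\ \mathcal B=\mathcal B_0)\ge\tfrac34\,2^{-M}\ge2^{-\kappa T},$$
and the adversary corrupts $\mathcal B_0$ in advance. ∎

**Lemma 1** (Words). *There are unit vectors $a_1,\dots,a_M\in\mathbb R^{kq}$ with nonnegative entries such that:*

*(i) for all $s$-element sets $I,J\subseteq[M]$, we have $\langle\bar a_I,\bar a_J\rangle\ge1/(2q)$ and $\|\bar a_I\|^2\le1/2$;*

*(ii) for at least $M/2$ indices $i$, at most $4Mk/q$ indices $j\neq i$ have $\langle a_i,a_j\rangle\ne0$.*

*Proof.* Draw $M$ independent uniform words from $[q]^k$. Give $a_i$ the entry $k^{-1/2}$ at $(l,b)$ if word $i$ has letter $b$ in position $l$, and $0$ otherwise. Let $p^I_l(b)$ be the fraction of words in $I$ with letter $b$ in position $l$. Define
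$$\operatorname{tv}(I)=\frac1k\sum_{l,b}\Big(p^I_l(b)-\frac1q\Big)_+=\max_{E\subseteq[k]\times[q]}\ \frac1k\sum_{(l,b)\in E}\Big(p^I_l(b)-\frac1q\Big).$$
For fixed $E$ and $|I|=s$, the expression being maximized is an average of $sk$ independent centered indicators. By Hoeffding's inequality, it exceeds $1/4$ with probability at most $e^{-sk/8}$. So the probability that some $s$-element set has $\operatorname{tv}(I)>1/4$ is at most
$$M^s\,2^{kq}\,e^{-sk/8}\le(2/e)^{kq}<1/2.$$
Two independent words agree somewhere with probability at most $k/q$. By Markov's inequality, with probability at least $1/2$ there are at most $2M^2k/q$ non-orthogonal ordered pairs $i\neq j$. Fix an outcome with both properties. The pair count gives (ii).

For (i), put $U=\min\{qp^I_l(b),1\}$ and $V=\min\{qp^J_l(b),1\}$. Then
$$q^2p^I_l(b)\,p^J_l(b)\ge UV\ge1-(1-U)-(1-V).$$
Since each $p_l^I$ sums to one, the sum of $1-U$ over $(l,b)$ equals $kq\operatorname{tv}(I)$, and likewise for $V$. Hence
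$$\langle\bar a_I,\bar a_J\rangle=\frac1k\sum_{l,b}p^I_l(b)\,p^J_l(b)\ge\frac{1-\operatorname{tv}(I)-\operatorname{tv}(J)}q\ge\frac1{2q}.$$
Finally, $\|\bar a_I\|^2\le\frac1k\sum_l\max_bp^I_l(b)\le\frac1q+\operatorname{tv}(I)\le\frac12$. ∎

**Lemma 2** (One model reveals little). *Every $x\in\mathbb R^d$ exposes fewer than $s$ indices, probes fewer than $s$ indices, and is near fewer than $s$ indices.*

*Proof.* Let $|I|=s$. If $x$ exposes all of $I$, then $\langle x-\pi(x),\bar a_I-\pi(x)\rangle>0$. This is impossible because $\bar a_I\in C$.

If $x$ probes $j$, then $\langle a_j,x\rangle^2+\operatorname{dist}(x,C)^2<1/(8q^2)$, and so
$$\langle a_j,\pi(x)\rangle\le|\langle a_j,x\rangle|+\operatorname{dist}(x,C)<1/(2q).$$
If this held for all $j\in I$, we would have $\langle\bar a_I,\pi(x)\rangle<1/(2q)$. That contradicts Lemma 1(i), since $\pi(x)$ is a convex combination of the $\bar a_J$.

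Lastly, $\frac1s\sum_{i\in I}\|a_i-x\|^2\ge\frac1s\sum_{i\in I}\|a_i-\bar a_I\|^2=1-\|\bar a_I\|^2\ge1/2$. So $x$ is not near all of $I$. ∎

**Lemma 3** (Planting the optimum). *Let $z=a_i$ and $\langle a_j,z\rangle=0$. There is a $1$-strongly convex, $\kappa$-smooth function $f$ minimized at $z$ whose value and gradient equal those of $\tilde f_j$ at every point that neither exposes $i$ nor probes $j$.*

*Proof.* Write $h=h_j$, which is convex and $2\Lambda$-smooth. Define
$$Q(y)=-1-\langle z,y\rangle+4\Lambda\|y-z\|^2.$$
Let $F$ be the supremum of all affine functions lying below both $h$ and $Q$. In terms of convex conjugates, $F=(\max\{h^*,Q^*\})^*$.

A closed proper convex function is $(1/\lambda)$-strongly convex if and only if its conjugate is finite and $\lambda$-smooth [22, Theorem 5.26]. Both $h^*$ and $Q^*$ are therefore $1/(8\Lambda)$-strongly convex. So is their maximum, which is proper because $Q^*$ is finite. Hence $F$ is convex and $8\Lambda$-smooth. Set $f=\frac12\|\cdot\|^2+F$.

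We have $F\le\min\{h,Q\}$. Thus, if an affine function lies below both $h$ and $Q$ and touches one of them at a point, it is the tangent of $F$ at that point. We use this twice.

*At $z$.* The tangent of $Q$ at $z$ is $-1-\langle z,y\rangle$. Since $z$ and $\pi(y)$ have nonnegative entries,
$$-1-\langle z,y\rangle\le-1+\operatorname{dist}(y,C)\le\tfrac12\operatorname{dist}(y,C)^2\le h(y).$$
So $\nabla F(z)=-z$, and $\nabla f(z)=0$.

*At a point $x$ that neither exposes $i$ nor probes $j$.* Let $\ell$ be the tangent of $h$ at $x$. Its slope is $g=\Lambda(\langle a_j,x\rangle a_j+x-\pi(x))$, which satisfies $\|g\|^2\le4\Lambda h(x)$. Since $\langle a_j,z\rangle=0$ and $i$ is not exposed,
$$\ell(z)=h(x)+\Lambda\big(-\langle a_j,x\rangle^2+\langle x-\pi(x),z-\pi(x)\rangle-\operatorname{dist}(x,C)^2\big)\le-h(x).$$
Minimizing the quadratic $Q-\ell$ and using $h(x)\ge5$ gives
$$\min_y(Q-\ell)(y)=-2-\ell(z)-\frac{\|z+g\|^2}{16\Lambda}\ge\frac{h(x)}2-2-\frac1{8\Lambda}>0.$$
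Hence $F(x)=h(x)$ and $\nabla F(x)=\nabla h(x)$. ∎

### A.2 Proof of Theorem 2

There are $\lceil\log_2(R/\varepsilon)\rceil$ epochs, so we bound the cost of one. More than half of the replies are honest, so the median reply norm at $x$ lies between $\|x-x^*\|$ and $\kappa\|x-x^*\|$. If some model is within $\rho$ of $x^*$, the model with the smallest median norm is therefore within $\kappa\rho=1/2$. It remains to query a model within $\rho$ of $x^*$. We use the cheaper of two methods.

*Following individual clients.* For each client, run $\lceil\kappa\ln(2\kappa)\rceil$ steps of gradient descent on its replies, from $0$ and with step size $1/\kappa$. Send every iterate to all clients. Each step of an honest run contracts the distance to $x^*$ by a factor of at most $1-1/\kappa$, so that run ends within $\rho$. This uses $O(N\kappa\log(2\kappa))$ models.

Against a static adversary, it suffices to follow $\lceil\log_2(1/p)\rceil$ independent uniform clients, drawn once for all epochs. One of them is honest with probability at least $1-p$.

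*Algorithm 1.* Suppose that no model is within $\rho$ of $x^*$. Let $W$ be the total weight, and let $\phi_z$ be the fraction of clients that have refuted candidate $z$. The potential
$$\Phi=\sum_zw_z(1-\phi_z/2)$$
starts at $1$ and satisfies $W/2\le\Phi\le W$.

Step 3 does not increase $\Phi$, because the children have half the weight of their parent. By Lemma 5, step 2 lowers $\Phi$ by at least $\gamma4^{-D}W/100$. After all passes,
$$\Phi\le\exp\Big(-\frac{\gamma4^{-D}}{100}\cdot12000\,\kappa^{7/2}4^D\Big)=e^{-120\kappa^3}.$$
But Lemma 4 gives $\Phi\ge\frac12\,6^{-64\kappa^3}>e^{-120\kappa^3}$, a contradiction.

Each pass uses at most $D\lesssim\sqrt\kappa$ models, and $4^D\le4e^{400\beta\sqrt\kappa}$. The total is $O(\kappa^4e^{400\beta\sqrt\kappa})$. ∎

**Lemma 4** (Weight survives). *While no model is within $\rho$ of $x^*$, we have $W\ge6^{-64\kappa^3}$.*

*Proof.* Suppose an honest client $j$ refutes $z$ at $x$. Then $\psi_{j,x}(z)\ge0$, while (2) gives $\psi_{j,x}(x^*)\le-\gamma\rho/2$. The function $\psi_{j,x}$ is convex and $2$-Lipschitz. So any subgradient $n$ at $z$ satisfies $\|n\|\le2$ and $\langle n,z-x^*\rangle\ge\gamma\rho/2$. The corresponding child $z'$ obeys
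$$\|z'-x^*\|^2\le\|z-x^*\|^2-\frac{\gamma^2\rho^2}8+\frac{\gamma^2\rho^2}{16}=\|z-x^*\|^2-\frac1{64\kappa^3}.$$

Call a candidate *pure* if every step of its ancestry came from an honest refuter. Since $\|x^*\|\le1$, a pure candidate has depth at most $64\kappa^3$. When a candidate is replaced, at least a third of its refuters are honest. A pure parent therefore passes at least a sixth of its weight to pure children. Thus $\sum_{z\text{ pure}}6^{\operatorname{depth}(z)}w_z\ge1$ at all times, which gives the claim. ∎

**Lemma 5** (Every pass makes progress). *Whatever the replies, the pairs $(j,z)$ newly refuted during a pass have $\nu_0\times P_0$ mass at least $\gamma4^{-D}/50$.*

*Proof.* Let $\alpha_l$ be the $\nu_l\times P_l$ mass of pairs that are unrefuted after query $l$. Let $\delta_l$ be the $\nu_{l-1}\times P_{l-1}$ mass of pairs first refuted by query $l$. At the start of a pass, every candidate has fewer than $\frac32\beta N$ refuters. So $\alpha_0\ge1-\frac32\beta\ge\frac14$.

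The $l$-th model $x$ minimizes $\mathbb E_{P_{l-1}}\|x-z\|$. Hence there are vectors $v_z$ in the unit ball with $\mathbb E_{P_{l-1}}v_z=0$ and $v_z=(x-z)/\|x-z\|$ whenever $z\ne x$. A pair that remains unrefuted has $z\neq x$ and $\langle u_j,v_z\rangle>\gamma/2$. Lemma 6 now gives
$$\alpha_l\ge(1+\gamma/24)(\alpha_{l-1}-\delta_l).$$

Suppose every $\delta_l\le\gamma/200$. By induction, $\alpha_{l-1}\ge1/4$ and
$$\alpha_l\ge\alpha_{l-1}+\frac\gamma{96}-\frac{25}{24}\cdot\frac\gamma{200}=\alpha_{l-1}+\frac\gamma{192}.$$
Then $\alpha_D\ge1-\frac32\beta+D\gamma/192>1$, which is impossible. So some $\delta_l>\gamma/200$. The claim follows from $\nu_{l-1}\times P_{l-1}\le4^{D-1}\,\nu_0\times P_0$. ∎

**Lemma 6** (Reweighting). *Let $\nu,P$ be probability measures on finite sets, and let $\chi(j,z)\in\{0,1\}$ have mean $\alpha$ under $\nu\times P$. Suppose vectors $u_j,v_z$ in the unit ball satisfy $\mathbb E_Pv_z=0$, and $\langle u_j,v_z\rangle\ge\gamma/2$ whenever $\chi(j,z)=1$. Then there are probability measures $\nu'\le2\nu$ and $P'\le2P$ with $\mathbb E_{\nu'\times P'}\chi\ge(1+\gamma/24)\alpha$.*

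*Proof.* Grothendieck's inequality, whose constant is below $2$ [23], states that for every real matrix $A$ and vectors in the unit ball,
$$\sum_{j,z}A_{jz}\langle u_j,v_z\rangle\le2\max_{s_j,t_z\in\{\pm1\}}\sum_{j,z}A_{jz}s_jt_z.$$
Take $A_{jz}=\nu(j)P(z)\big(\chi(j,z)-\mathbb E_P\chi(j,\cdot)\big)$. Since $\mathbb Ev_z=0$, the left side equals $\mathbb E[\chi\langle u_j,v_z\rangle]\ge\gamma\alpha/2$. We obtain signs with
$$\mathbb E[\chi\,s_j(t_z-\mathbb Et)]\ge\gamma\alpha/4.$$

Put $a=(t-\mathbb Et)/2$ and $b=(s-\mathbb Es)/2$. Both have mean zero and take values in $[-1,1]$. With $X=\mathbb E[\chi a]$ and $Y=\mathbb E[\chi ab]$, the last display reads $2(\mathbb Es)X+4Y\ge\gamma\alpha/4$. Hence $\max\{|X|,|Y|\}\ge\gamma\alpha/24$.

For $\lambda,\lambda'\in\{\pm1\}$, the measures $P'=(1+\lambda a)P$ and $\nu'=(1+\lambda'b)\nu$ change the mean of $\chi$ by
$$\lambda X+\lambda'\,\mathbb E[\chi b]+\lambda\lambda'Y.$$
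This change averages to $|X|$ over the two choices with $\lambda=\operatorname{sign}X$, and to $|Y|$ over the two with $\lambda\lambda'=\operatorname{sign}Y$. One of the four choices therefore works. ∎

### A.3 Proof of Theorem 3

Run epochs with radii $r_i=2^{-i}R$ for all $i\ge0$ such that $r_i>\varepsilon$. In epoch $i$, use batch size
$$B_i=1+\Big\lceil\frac{6000\,\beta\sigma^2}{\theta^2T_0\,\mu^2r_i\,\varepsilon}\Big\rceil.$$
After rescaling, a batch gradient has variance at most $\varsigma^2=\sigma^2/(B_i\mu^2r_i^2)$. By Lemma 7, if the earlier epochs succeeded, epoch $i$ fails with probability at most $\frac{281}{6000}\,\varepsilon/r_i$. Since $\sum_i\varepsilon/r_i\le2$, the total failure probability is below $0.1$. The same geometric sum bounds $\sum_iT_0B_i$ as stated. ∎

**Lemma 7** (One epoch). *Suppose that $\mu=1$, $\|x^*\|\le1$, and batch gradients have variance at most $\varsigma^2$. Under the conditions of Theorem 3, Algorithm 2 returns a point within $1/2$ of $x^*$, except with probability $281\beta\varsigma^2/(\theta^2T_0)$.*

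*Proof.* We isolate a good event, identify a set of good clients, and then bound one regret sum from both sides.

*The good event.* If $j$ is active at the start of round $t$, let $d_{j,t}=\nabla f_j(y_{j,t})$, and let $\xi_{j,t}$ be the error of its batch gradient before any tampering. Otherwise set both to zero. Given the past, the $\xi_{j,t}$ are centered and independent across $j$. Define
$$Z_{j,t}=\sum_{t'\le t}\langle\xi_{j,t'},y_{j,t'}-x^*\rangle,\qquad V_j=\sum_t\|\xi_{j,t}\|^2+\Big\|\sum_t\xi_{j,t}\Big\|^2+\max_tZ_{j,t}^2,$$
$$U=\sum_t\Big\|\frac1N\sum_j\xi_{j,t}\Big\|^2+\Big(\frac1N\sum_jZ_{j,T_0}\Big)^2.$$
We always have $\|y_{j,t}-x^*\|\le4$. Orthogonality of martingale increments and Doob's $L^2$ inequality give
$$\mathbb EV_j\le66T_0\varsigma^2,\qquad\mathbb EU\le17T_0\varsigma^2/N\le17\beta T_0\varsigma^2.$$
By Markov's inequality, except with probability $281T_0\varsigma^2/(\beta H^2)=281\beta\varsigma^2/(\theta^2T_0)$,
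$$\frac1N\sum_jV_j\le\frac{\beta H^2}4\qquad\text{and}\qquad\sqrt U\le\beta H.\tag{6}$$
The rest of the proof is deterministic given (6), so it applies to an adaptively chosen corrupted set.

Let $\mathcal G$ be the set of honest clients with $V_j\le H^2/4$, and let $\mathcal B=[N]\setminus\mathcal G$. By (6) and Cauchy–Schwarz,
$$|\mathcal B|\le2\beta N,\qquad\frac1N\sum_{j\in\mathcal B}\sqrt{V_j}\le\beta H.\tag{7}$$
Smoothness and the choice of $T_0$ give
$$\Big(\sum_t\|d_{j,t}\|^2\Big)^{1/2}\le4\kappa\sqrt{T_0}\le\theta T_0=\beta H.\tag{8}$$

*Good clients.* A client $j\in\mathcal G$ always passes (5). The first test holds by (8), since $\beta H+H/2\le H$. For the second, $\|x^*\|\le1$ and (2) give
$$\sum_{t'\le t}\langle g_{j,t'},y_{j,t'}\rangle+\|W_{j,t}\|\ge\sum_{t'\le t}\langle g_{j,t'},y_{j,t'}-x^*\rangle\ge Z_{j,t}\ge-H/2.$$
Thus $g_{j,t}=d_{j,t}+\xi_{j,t}$ for all $t$. We claim that
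$$\Gamma_j:=\sum_t\langle d_{j,t},y_{j,t}-x^*\rangle\ge T_0\|\bar y_j-x^*\|^2.\tag{9}$$
If $j$ is never deactivated, this follows from (2) and Jensen's inequality. Otherwise we are in the shared version and $\|W_{j,T_0}\|>H$, so $\|\sum_td_{j,t}\|\ge H/2$. Then (2) and $\beta\le\theta/(4\sqrt\kappa)$ give
$$\Gamma_j\ge\frac1\kappa\sum_t\|d_{j,t}\|^2\ge\frac{H^2}{4\kappa T_0}=\frac{\theta^2T_0}{4\kappa\beta^2}\ge4T_0.$$
This implies (9), because $\|\bar y_j-x^*\|\le2$ in the shared version.

*Lower bound on the regret.* For $j\in\mathcal G$, put $z_j=x^*$. For $j\in\mathcal B$, let $z_j$ minimize $\langle W_{j,T_0},\cdot\rangle$ over the unit ball. Define
$$S=\frac1N\sum_j\sum_t\langle g_{j,t},y_{j,t}-z_j\rangle.$$
The retained replies of every client satisfy (5), so the inner sum is at least $-H$ for $j\in\mathcal B$. For $j\in\mathcal G$ it equals $\Gamma_j+Z_{j,T_0}$. By (6) and (7), $|\frac1N\sum_{j\in\mathcal G}Z_{j,T_0}|\le2\beta H$. Hence
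$$S\ge\frac1N\sum_{j\in\mathcal G}\Gamma_j-4\beta H.\tag{10}$$

*Upper bound on the regret.* Write $S=S_1+S_2$, where
$$S_1=\sum_t\langle\bar g_t,x_t-x^*\rangle,\qquad S_2=\frac1N\sum_j\sum_t\langle g_{j,t},e_{j,t}-(z_j-x^*)\rangle.$$
For any vectors $g_t$, projected online gradient descent from $0$ with step size $\eta$ has regret at most $\|z\|^2/(2\eta)+\frac\eta2\sum_t\|g_t\|^2$ against every feasible $z$ [24]. Decompose
$$\bar g_t=\frac1N\sum_{j\in\mathcal G}d_{j,t}+\frac1N\sum_{j}\xi_{j,t}-\frac1N\sum_{j\in\mathcal B}\xi_{j,t}+\frac1N\sum_{j\in\mathcal B}g_{j,t}.$$
By the triangle inequality and (5)–(8), $(\sum_t\|\bar g_t\|^2)^{1/2}\le(1+1+1+2)\beta H$. The regret bound with $\eta=1/(5\beta H)$ gives $S_1\le5\beta H$.

We bound $S_2$ separately in the two versions.

- *Personal version.* Apply the regret bound with $\eta=1/H$. The inner sum is at most $2H+H/2$ for $j\in\mathcal B$, and at most $(\beta^2H^2+V_j)/H$ for $j\in\mathcal G$. Hence $S_2\le5\beta H+\beta^2H+\beta H/4\le6\beta H$.
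- *Shared version.* The inner sum vanishes for $j\in\mathcal G$. For $j\in\mathcal B$ it is at most $2\|W_{j,T_0}\|\le4H$, because the last retained reply and the sum before it both have norm at most $H$. Hence $S_2\le8\beta H$.

*The output.* In both versions $S\le13\beta H$. Combining this with (9) and (10),
$$\frac1N\sum_{j\in\mathcal G}\|\bar y_j-x^*\|^2\le\frac{17\beta H}{T_0}=17\theta.$$
The fraction of all clients with $\|\bar y_j-x^*\|>1/6$ is therefore at most $2\beta+36\cdot17\theta<1/2$. The remaining averages form a majority and lie within $1/3$ of each other, so a valid output exists. Any valid output is within $1/3$ of one of them, and hence within $1/2$ of $x^*$. ∎
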